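\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm}
\usepackage[boxed,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\Swap}{\texttt{swap}}
\newcommand{\TAS}{\texttt{TAS}}
\newcommand{\maxRound}{\textsf{maxRound}}
\SetKwFor{Procedure}{procedure}{}{end procedure}

\title{A short proof of linearizability\\ for Aspnes's one-bit swap object}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Aspnes built a wait-free one-bit swap object out of one atomic max
register and an unbounded array $t$ of atomic test-and-set bits, using
no more than three steps per operation. We give a short proof that his
algorithm is linearizable. The proof rests on a formula for the stored
bit: when the max register holds $m$, the object holds
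$(m-1+t[m]) \bmod 2$. Two inequalities then locate each operation's
linearization point. The argument covers both initial values, any
number of processes, and finite or infinite executions with crashes.
\end{abstract}

\section{Introduction}

A one-bit swap object stores a bit, and its operation $\Swap(v)$
atomically replaces that bit by $v$ and returns the bit it replaced.
Afek, Weisberger, and Weisman~\cite{AWW} showed how to build swap
objects with any number of values from test-and-set bits and
registers. For two values, Aspnes~\cite{Aspnes} found a three-step
algorithm in which a max register~\cite{AAC} assigns each operation to
a round, and a test-and-set bit picks one winner per round.

His proof of linearizability, the only earlier one we know of, sorts
the operations by round and then by the time of their test-and-sets.
It compares pairs of operations to show that this order respects real
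time, shows that no round is skipped, and checks each return value
against the preceding operation by cases, with separate subcases for
the initial value.

We instead read the value of the object directly from memory. If $m$
is the content of the max register and $t$ is the array of bits, then
\[
  c = m-1+t[m]
\]
is a counter that moves up in steps of one, and the stored bit is its
parity. A winner increments this counter, and a loser reads it. Each
operation gets its linearization point from bounds on $c$ at its own
first and last steps. There is thus no order to construct and check
against real time, no predecessor to identify, and no special case for
the initial value. What remains of the argument about skipped rounds
is the observation that $m$ grows by at most one at a time.

The algorithm and the theorem are Aspnes's, as is the link between an
operation's input and the parity of its round. Our contribution is the
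counter $c$ and the proof it gives. The closest argument we know is
that of Attiya, Casta\~neda, and Enea~\cite[Section~4.1]{ACE}, who
identify the state of a resettable test-and-set object with the bit
that a max register points to. Their algorithm advances the max
register only after that bit is set, whereas Aspnes's can leave a round
before its winner is decided. Linearizing a read of a unit-increment
counter by an intermediate-value argument is standard (see, for
example, \cite{AAC}). More generally, finding a past instant at which
an operation's result was correct is the hindsight reasoning of O'Hearn
et al.~\cite{Hindsight}.

\section{Model}

Processes are asynchronous and may crash. A \concept{step} is one
atomic operation on a base object. Writing $r$ to a \concept{max
register} that holds $m$ leaves it holding $\max(m,r)$, and reading it
returns what it holds. Applying $\TAS$ to a \concept{test-and-set bit}
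returns the bit and leaves it equal to $1$.

An implementation is \concept{wait-free} if each operation returns
after finitely many of its own steps. It is
\concept{linearizable}~\cite{HW} if, in every execution, the completed
operations and some of the pending ones (supplied with return values)
can be arranged in a legal sequence that preserves the order of
non-overlapping operations. For a swap object, a sequence is legal if
its first operation returns the initial value and every other returns
the input of the one before.

We put the invocations, steps, and responses of an execution at times
$1,2,3,\dots$. As usual, we specify the sequence by giving each of its
operations a \concept{linearization point}, a real time after its
invocation and before its response, if any. Ordering by these points,
with ties broken arbitrarily, always preserves the order of
non-overlapping operations.

\section{Implementation}

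Algorithm~\ref{alg-swap} restates the construction of~\cite{Aspnes}.
For an object with initial value $b\in\{0,1\}$, the max register
$\maxRound$ starts at $b$, the bit $t[b]$ starts at $1$, and the other
bits of $t[0],t[1],\dots$ start at $0$.

\begin{algorithm}[ht]
  \Procedure{$\Swap(v)$}{
    $r \leftarrow$ read $\maxRound$\;
    \If{$r \not\equiv v \pmod 2$}{
      $r \leftarrow r+1$\;
      write $r$ to $\maxRound$\;
    }
    $x \leftarrow \TAS(t[r])$\;
    \eIf{$x=0$}{\Return $1-v$\;}{\Return $v$\;}
  }
  \caption{Aspnes's one-bit swap}
  \label{alg-swap}
\end{algorithm}

An operation performs one read, at most one write, and one $\TAS$, so
the algorithm is wait-free. We call the final value of $r$ the
operation's \concept{round}. Directly from the code,
\begin{equation}
  \text{input} \equiv r
  \qquad\text{and}\qquad
  \text{output} \equiv r-1+x \pmod 2 .
  \label{eq-io}
\end{equation}

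\section{Linearizability}

In view of~\eqref{eq-io}, we look for a point in each operation at
which the counter goes from $r-1+x$ to $r$.

\begin{theorem}[Aspnes~\cite{Aspnes}]
With atomic base objects initialized as above,
Algorithm~\ref{alg-swap} implements a linearizable one-bit swap object
with initial value $b$.
\end{theorem}

\begin{proof}
Take any execution, finite or infinite. At each time, let $m$ be the
value of $\maxRound$, and let $c=m-1+t[m]$, so that $m-1\le c\le m$.

\emph{The counter $c$ starts at $b$, and each step adds $0$ or $1$ to
it.} A $\TAS$ can affect $c$ only by turning $t[m]$ from $0$ to $1$.
A write exceeds an earlier value of $\maxRound$ by one, so it can
affect $c$ only by raising $\maxRound$ from $m$ to $m+1$. No operation
has yet read or written $m+1$, so $t[m+1]$ is still $0$, and $c$ goes
from $m-1$ or $m$ to $m$.

\emph{Each operation that performs its $\TAS$ has a suitable point.}
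Let $r$ be its round and $x$ the result of its $\TAS$. Since neither
$m$ nor $t[r]$ ever decreases,
\[
\begin{array}{lll}
  \text{just before its read,} & m\le r \text{ and } t[r]\le x,
     & \text{so } c\le r-1+x;\\[3pt]
  \text{just after its } \TAS, & m\ge r \text{ and } t[r]=1,
     & \text{so } c\ge r.
\end{array}
\]
Thus $c$ passes from $r-1+x$ to $r$ during the operation. If $x=0$,
linearize it at the step that increments $c$ to $r$. If $x=1$,
linearize it at any non-integer time in its interval at which $c=r$.

\emph{Each increment belongs to exactly one operation.} Consider the
increment of $c$ to $i$. As $i>b$, the bit $t[i]$ starts at $0$. If it
is ever accessed, exactly one $\TAS$ on it returns $0$, as required.
If not, the operation that raised $m$ to $i$ never finishes, and it has
started by the time of the increment because $c\le m$. Linearize it at
the increment, taking $x=0$. Discard all other operations that never
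perform their $\TAS$.

Now $c \bmod 2$ starts at $b$ and changes only at linearization points.
By~\eqref{eq-io}, each linearized operation returns the value of
$c \bmod 2$ just before its point and leaves $c \bmod 2$ equal to its
input. This is the specification of a swap object.
\end{proof}

The proof also shows that $r-b$ counts the changes of the stored bit up
to and including the operation. So an operation linearized after $k$
changes reads and writes only values at most $k+2$. This is the bound
needed for the register-only version in~\cite{Aspnes}, which replaces
the test-and-set bits by randomized implementations and uses the max
register of~\cite{AAC}, where reading or writing a value $u\ge 2$ costs
$O(\min(\log u,n))$ steps among $n$ processes.

\section{Conclusion}

Aspnes's swap object is the parity of a counter that is visible in
shared memory at all times. Only the choice of which operation owns an
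increment can depend on later steps.

With three or more processes, no choice of linearization avoids looking
ahead. Take $b=0$, stop two $\Swap(1)$ operations just before they
access $t[1]$, and run a $\Swap(0)$ to completion. It returns $1$, so
any linearization of the execution so far begins with one of the
stopped operations, returning $0$. But the other one may reach $t[1]$
first. Hence the algorithm, unlike the one in~\cite{ACE}, is not
strongly linearizable~\cite{GHW}: its linearizations cannot be chosen
so that extending an execution always extends its linearization.

\end{document}
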